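# Connected Deterministic Broadcast Channels with Erasures: First-Order Capacity via Lossless Graph Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The private-message capacity region of a deterministic broadcast channel (det-BC) depends only on the degree sequences of its bipartite graph. We ask what remains of this description when each receiver's output is occasionally erased. For every det-BC whose graph is connected, we determine the whole private-message capacity region up to an error $o(\epsilon)$ as the larger erasure probability $\epsilon$ tends to zero. The first-order term is a finite-dimensional minimum over randomized vertex contractions that never merge two edges. On the curved part of the boundary it is expressed by Körner's graph entropy, and in general it is not determined by the degree sequences. We also prove an exact criterion for connected graphs and any common erasure probability $\epsilon\in(0,1)$. The sum capacity equals $1-\epsilon$ times its noiseless value if and only if the product of the graph with some complete bipartite graph can be contracted onto a complete bipartite graph without merging edges. The converse works by extracting a one-letter contraction from an arbitrary block code.

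**Index Terms.** Deterministic broadcast channel, bipartite graph, erasures, vertex contraction, graph entropy, capacity region.

## I. Introduction

In a broadcast channel [1], one transmitter sends independent messages to two receivers. Marton [2] and Pinsker [3] found the capacity region when both outputs are functions of the input. Qiu, Chen, and Poor [4] recently described such a channel by a bipartite graph whose edges are the inputs. They identified zero-error codes with contractions of powers of this graph, and expressed the capacity region through the two degree sequences.

Suppose now that each receiver loses a fraction $\epsilon$ of its symbols. A single noiseless link would lose the same fraction of its capacity. On a det-BC, each receiver needs redundancy in its own output sequence, so information present in both outputs may have to be protected twice. A receiver can reduce this cost by ignoring the distinction between some of its symbols, that is, by contracting vertices. We ask how much this saves, and whether long blocks can save more.

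If only one receiver suffers erasures, the channel is semi-deterministic and its capacity region is known [5]. With erasures at both receivers, Marton's inner bound [6] applies. It cannot be assumed optimal, since Huang, Liu, and Liu [7] showed that it is not tight for general broadcast channels. The recent characterization of Salek and Smith [8] covers all channels, but its auxiliary alphabets are unbounded, even for the noiseless Blackwell channel.

On the converse side, equal erasure probabilities multiply every term of the UV outer bound [9] by $1-\epsilon$, so that bound only rescales the noiseless region. The closest earlier work is that of Gohari and Nair [10], who used the Blackwell channel with erasures to show that auxiliary receivers strictly improve on the UV bound. Related outer bounds are tight for classes of product and sum channels [11], [12]. We know of no earlier determination of the first-order loss for general connected graphs.

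Our contributions, all for private messages and connected graphs, are the following.

- **First-order capacity region.** We give the support function of the region up to $o(\epsilon)$, uniformly over all directions (Theorem 1). One-letter contractions suffice at this order.
- **Exact criterion.** For every common erasure probability in $(0,1)$, we characterize when erasures merely rescale the sum capacity. We also show that they always cost more than a rescaling in the directions normal to a curved boundary segment (Theorem 2).
- **Dependence on more than degrees.** We give two connected 3-regular graphs with the same noiseless region and different first-order losses (Example 2).

Section II states the results, and Section III collects entropy tools. Section IV derives the first-order region. Section V treats arbitrary erasure probabilities, Section VI gives examples, and Section VII concludes.

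## II. Preliminaries and Main Results

### A. Bipartite Graph Model with Erasures

Throughout, $G=(\mathcal Y,\mathcal Z,E)$ is a finite, simple, **connected** bipartite graph with at least one edge. The channel input is an edge $X=(Y,Z)$. Receiver 1 observes $\tilde Y$, which is an erasure symbol with probability $\epsilon_1$ and equals $Y$ otherwise. Receiver 2 observes $\tilde Z$, defined likewise with probability $\epsilon_2$. Erasures are memoryless, independent of the input, and unknown to the transmitter.

Let $\mathcal C(\epsilon_1,\epsilon_2)$ be the private-message capacity region under vanishing average error, in nats. It depends only on the two marginal channels. For $t\in[0,1]$, put
$$C_t(\epsilon_1,\epsilon_2)=\max\{tR_1+R_2:(R_1,R_2)\in\mathcal C(\epsilon_1,\epsilon_2)\}.$$
These functions, together with those obtained by exchanging the receivers, determine the region.

Let $d_z$ be the degree of $z$, and define
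$$c(t)=\ln\sum_{z}d_z^{\,t},\qquad P_t(y,z)=d_z^{\,t-1}e^{-c(t)}\quad\text{for }(y,z)\in E .$$
Then $C_t(0,0)=c(t)$ [4]. For every edge,
$$-t\ln P_t(y,z)-(1-t)\ln P_t(z)=c(t).\tag{1}$$
Consequently $tH(X)+(1-t)H(Z)\le c(t)$ for every input law, with equality under $P_t$.

**Definition 1 (Lossless contraction).** A *lossless contraction* is a pair of kernels that produce a random set $U\subseteq\mathcal Y$ from $Y$ and, independently, a random set $V\subseteq\mathcal Z$ from $Z$. We require that, for every input $X$, almost surely $X$ is the only edge of $G$ in $U\times V$. For $\lambda_1,\lambda_2\ge0$, let
$$\kappa_t(\lambda_1,\lambda_2)=\min\{\lambda_1I(U;Y)+\lambda_2I(V;Z)\},$$
where the minimum is over lossless contractions and $X\sim P_t$.

A vertex contraction in the sense of [4] that merges no two edges is an example, with $U$ and $V$ the classes of $Y$ and $Z$. The lossless contractions form a nonempty compact set that does not depend on $t$. Hence $\kappa_t$ is continuous in $t$, uniformly for bounded $(\lambda_1,\lambda_2)$. Replacing $V$ by $\{Z\}$ preserves losslessness. Since $U-Y-Z-V$ is a Markov chain and $(U,V)$ determines $X$,
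$$I(U;Y)+I(V;Z)=H(X)+I(U;V).\tag{2}$$

### B. Capacity Region with Erasures

**Theorem 1.** Let $G$ be connected, $\epsilon=\max(\epsilon_1,\epsilon_2)$, and $\beta=\min(1-t,\epsilon_2)$. As $\epsilon\to0$, uniformly in $t\in[0,1]$,
$$C_t(\epsilon_1,\epsilon_2)=c(t)-\beta H(Z)-\kappa_t(t\epsilon_1,\ \epsilon_2-\beta)+o(\epsilon),\tag{3}$$
where $H(Z)$ is evaluated under $P_t$. Without the $o(\epsilon)$ term, the right-hand side is a lower bound for all $\epsilon_1,\epsilon_2\in[0,1]$.

The uniformity covers the window $1-t=O(\epsilon)$, which describes how the flat sum-rate segment deforms. The $o(\epsilon)$ term depends on $G$, and we give no explicit rate for it.

For the next result, $G\times K_{A_1,A_2}$ denotes the product channel graph. It replaces each $y$ by $A_1$ copies and each $z$ by $A_2$ copies, and it has $A_1A_2|E|$ edges.

**Theorem 2.** Let $G$ be connected. Then $\mathcal C(\epsilon,\epsilon)\subseteq(1-\epsilon)\,\mathcal C(0,0)$, and the following hold.

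(a) These conditions are equivalent:

1. $C_1(\epsilon,\epsilon)=(1-\epsilon)\ln|E|$ for some $\epsilon\in(0,1)$.
2. The same equality holds for every $\epsilon\in(0,1)$.
3. Some lossless contraction has $U$ and $V$ independent under the uniform input.
4. For some positive integers $A_1,A_2$, the graph $G\times K_{A_1,A_2}$ contracts to some $K_{N_1,N_2}$ with $N_1N_2=A_1A_2|E|$.

(b) If the degrees $d_z$ are not all equal, then $C_t(\epsilon,\epsilon)<(1-\epsilon)c(t)$ for all $t,\epsilon\in(0,1)$.

### C. Simple Consequences

Let $\Gamma$ be the graph on $\mathcal Y$ that joins two vertices when they have a common neighbor in $G$. Körner's graph entropy [13], denoted $H_\Gamma(Y)$, is the minimum of $I(U;Y)$ over random independent sets $U$ of $\Gamma$ that contain $Y$.

**Corollary 1 (Curved segments).** For connected $G$ and fixed $t<1$, with entropies under $P_t$,
$$C_t(\epsilon_1,\epsilon_2)=c(t)-\epsilon_2H(Z)-t\epsilon_1H_\Gamma(Y)+o(\epsilon).$$

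*Proof.* For small $\epsilon$ we have $\beta=\epsilon_2$, so it suffices to show $\kappa_t(1,0)=H_\Gamma(Y)$. A random independent set containing $Y$, paired with $V=\{Z\}$, is lossless. Conversely, in any lossless contraction the support of $Y$ given $U$ is independent in $\Gamma$. Replacing $U$ by this support does not increase $I(U;Y)$. ∎

**Corollary 2 (Sum capacity).** For connected $G$,
$$C_1(\epsilon,\epsilon)=(1-\epsilon)\ln|E|-\epsilon\min I(U;V)+o(\epsilon),$$
where the minimum is over lossless contractions and the input is uniform.

*Proof.* Take $t=1$ in (3) and use (2). ∎

**Remark 1.** By [4, Corollary 3], the sum-rate segment of a det-BC has length $\sqrt2\,I(Y;Z)$ under the uniform input. Corollary 2 thus says that the excess loss is governed by how short a lossless contraction can make this segment.

## III. Entropy Tools

Random index sets are independent of all code variables, and any entropy involving such a set is conditioned on it. A set has *density* $s$ if it contains each index independently with probability $s$. We write $h$ for the binary entropy and
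$$\mathrm{TC}(Y^m|M)=\sum_jH(Y_j|M)-H(Y^m|M).$$

### A. Comparing the Graph with an Erasure Channel

Fix $P=P_t$, and let $X^n$ have an arbitrary law on $E^n$. For an observation $O$ of $X^n$, let $D(O)$ be the relative entropy between its law and the law it would have if $X^n\sim P^n$. Put $D(O'|O)=D(O,O')-D(O)$.

The next lemma is in the spirit of the erasure comparisons in [14], [15]. Its one-letter step is related to [16].

**Lemma 1.** There is $\nu\ge2$, depending only on $G$, with the following property. If $0\le\gamma\le1/\nu$ and $\tilde Y^n$ is $Y^n$ with erasure probability $\gamma$, then
$$D(Z^n)\le D(\tilde Y^n)+(1+\nu\gamma)\,D(Z^n|Y^n).$$

*Proof.* First let $n=1$ and $X\sim q$. Consider the linear map
$$w\mapsto\big(w-w_YP_{Z|Y},\ w-w_ZP_{Y|Z}\big)$$
on real functions on $E$, where $w_Y,w_Z$ are the marginal sums. If $w$ is in its kernel, then $w/P$ depends only on $y$ and also only on $z$. By connectivity, $w/P$ is constant. The map is therefore injective on functions of total sum zero.

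Apply this to $w=q-P$. Pinsker's inequality bounds $D(Z|Y)+D(Y|Z)$ below by a positive multiple of $\|q-P\|_2^2$, whereas $D(X)\le\|q-P\|_2^2/\min P$. Thus
$$D(Y)\le D(X)\le\nu\,[D(Z|Y)+D(Y|Z)],$$
and compactness of $[0,1]$ makes $\nu$ independent of $t$. Since $D(Z)-D(Y)=D(Z|Y)-D(Y|Z)$ and $\nu\gamma\le1$,
$$D(Z)-(1-\gamma)D(Y)\le(1+\nu\gamma)D(Z|Y).$$

For general $n$, put $O_j=(Z^{j-1},\tilde Y_{j+1}^n)$. Telescoping, and applying the one-letter inequality for each value of $O_j$, gives
$$D(Z^n)-D(\tilde Y^n)=\sum_j\big[D(Z_j|O_j)-(1-\gamma)D(Y_j|O_j)\big]\le(1+\nu\gamma)\sum_jD(Z_j|Y_j,O_j).$$
The last sum is at most $D(Z^n|Y^n)$, because $H(Z_j|Y_j,O_j)\ge H(Z_j|Y^n,Z^{j-1})$. ∎

### B. Erasure Profiles

Part (a) below is the standard computation behind EXIT functions [17].

**Lemma 2.** Let $S$ have density $s$.

(a) The profile $\Phi(s)=H(Y_S|Y_{S^c},M)$ is convex, with $\Phi(0)=0$ and $0\le\Phi'\le n\ln|\mathcal Y|$. For $s\le1/2$,
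$$\mathbb E\sum_{j\in S}H(Y_j|Y_{S^c},M)\le\Phi(2s)-\Phi(s).$$

(b) For finite random variables $T,\Xi$ jointly distributed with $X^m$,
$$s\sum_jI(X_j;\Xi,X_{S^c\setminus j}\,|\,T)\le\mathrm{TC}(X^m|T)+H(\Xi).$$

*Proof.* (a) Differentiating $\Phi(s)=H(Y^n|M)-H(Y_{S^c}|M)$ gives $\Phi'(s)=\sum_jH(Y_j|Y_{S^c\setminus j},M)$, which is nondecreasing in $s$. The expectation in the statement equals $s\Phi'(s)$, so convexity gives the bound.

(b) The chain rule and subadditivity give
$$H(X^m|T)-H(\Xi)\le H(X^m|T,\Xi)\le(1-s)\sum_jH(X_j|T)+s\sum_jH(X_j|X_{S^c\setminus j},\Xi,T).$$
Rearranging proves the claim. ∎

## IV. Derivation of the First-Order Capacity Region

We first prove achievability. The converse then has three parts. Lemma 4 extracts a lossless contraction from any code in which the letters are nearly independent given either message. Lemma 5 shows that a general code has this property on a sparse set of coordinates. Lemma 6 shows that the redundancies needed by the two receivers add.

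### A. Achievability

**Lemma 3 (Achievability).** For all $t,\epsilon_1,\epsilon_2\in[0,1]$,
$$C_t\ge c(t)-\beta H(Z)-\kappa_t(t\epsilon_1,\epsilon_2-\beta).$$

*Proof.* Marton's bound [6] states that, if $X$ is a function of $(U,V)$, the capacity region contains all nonnegative pairs with
$$R_1\le I(U;\tilde Y),\quad R_2\le I(V;\tilde Z),\quad R_1+R_2\le I(U;\tilde Y)+I(V;\tilde Z)-I(U;V).$$
Use a lossless contraction with $X\sim P_t$. By (2), one corner of this region is
$$R_1=H(X)-I(V;Z)-\epsilon_1I(U;Y),\qquad R_2=(1-\epsilon_2)I(V;Z).$$
If this $R_1$ is negative, use the achievable pair $(0,R_2)$, which has a weighted sum at least as large. By (1),
$$C_t\ge c(t)-(1-t)H(Z|V)-t\epsilon_1I(U;Y)-\epsilon_2I(V;Z).$$
If $\beta=1-t$, take a minimizer for $\kappa_t(t\epsilon_1,\epsilon_2-\beta)$. If $\beta=\epsilon_2$, take a minimizer for $\kappa_t(t\epsilon_1,0)$ and replace $V$ by $\{Z\}$. ∎

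### B. Extracting a Contraction from a Code

For finite random variables $M_1,M_2$ jointly distributed with $X^m$, define the defect
$$\mathcal E=H(M_1|Y^m)+H(M_2|Z^m)+H(X^m|M_1,M_2)+\mathrm{TC}(Y^m|M_1)+\mathrm{TC}(Z^m|M_2).$$

**Lemma 4.** Fix $t$, weights $\lambda_1,\lambda_2\ge0$, and $\delta>0$. Write $P=P_t$ and $\kappa=\kappa_t(\lambda_1,\lambda_2)$. There is $\Lambda<\infty$ such that, for every $m$ and every such triple with $X^m\sim P^m$,
$$\lambda_1I(M_1;Y^m)+\lambda_2I(M_2;Z^m)\ge m(\kappa-\delta)-\Lambda(\mathcal E+1).\tag{4}$$

*Proof.* Otherwise there are counterexamples with $\Lambda\to\infty$. The left side is nonnegative, so along this sequence $\mathcal E+1=o(m)$. We show that the left side is then at least $m\kappa-o(m)$, a contradiction.

Fix $\tau\in(0,1)$. Let $\pi_j(y)=\Pr[Y_j=y|M_1]$ and
$$U_j=\{y:\pi_j(y)\ge\tau\}.$$
Define $V_j$ from $M_2$ in the same way.

**Step 1 (Most rectangles $U_j\times V_j$ contain one edge).** The idea is that a second edge would permit sparse changes to $X^m$. At rate $\alpha$, such changes create entropy of order $\alpha\ln(1/\alpha)$ but cost only $O(\alpha)$.

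Call $j$ *ambiguous* if $U_j\times V_j$ contains $X_j$ and another edge. For such $j$, let $\hat X_j$ be the first other edge in a fixed ordering. For all other $j$, put $\hat X_j=X_j$. Let $N$ be the expected number of ambiguous indices, and let $N_Y$ be the expected number with $\hat Y_j\ne Y_j$.

Fix $\alpha\in(0,1/2)$. Independently for each $j$, set $X'_j=\hat X_j$ with probability $\alpha$, and $X'_j=X_j$ otherwise. Write $X'=(Y',Z')$ for the resulting sequence. Bounding entropy by cross-entropy gives
$$H(Y'|M_1)\le\sum_j\mathbb E[-\ln\pi_j(Y'_j)]\le H(Y^m|M_1)+\alpha m\ln(1/\tau)+o(m).\tag{5}$$
Next,
$$H(Y'|Y^m)\ge H(Y'|X^m,M_1,M_2)=N_Yh(\alpha)\ge\alpha N_Y\ln(1/\alpha).$$
Fano's inequality, with $h(p)\le p\ln(e/p)$ and $x\ln(e/x)\le1$ on $[0,1]$, gives
$$H(Y^m|Y')\le m\,h(\alpha N_Y/m)+\alpha m\ln|\mathcal Y|\le\alpha N_Y\ln(1/\alpha)+\alpha m\ln(e|\mathcal Y|).$$
Hence $H(Y')\ge H(Y^m)-\alpha m\ln(e|\mathcal Y|)$. Combining this with (5) and $H(M_1,Y^m)=H(Y^m)+o(m)$, we obtain
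$$H(M_1|Y')=H(M_1)+H(Y'|M_1)-H(Y')\le\alpha m\ln(e|\mathcal Y|/\tau)+o(m).$$
The analogous bound holds for $H(M_2|Z')$. Cross-entropy with respect to $P^m$ gives $H(X')\le mH(X)+\alpha m\ln(1/\min P)$. Therefore
$$H(M_1,M_2,X')\le mH(X)+c_\tau\alpha m+o(m),$$
where $c_\tau$ does not depend on $\alpha$. On the other hand,
$$H(M_1,M_2,X')\ge H(M_1,M_2)+H(X'|X^m,M_1,M_2)\ge mH(X)-o(m)+Nh(\alpha).$$
So $\limsup N/m\le c_\tau/\ln(1/\alpha)$ for every $\alpha$, and hence $N=o(m)$.

Finally, $\Pr[Y_j\notin U_j]\le\tau|\mathcal Y|$ and $\Pr[Z_j\notin V_j]\le\tau|\mathcal Z|$. For an independent uniform index $J$, it follows that
$$\Pr\big[E\cap(U_J\times V_J)\ne\{X_J\}\big]\le\tau(|\mathcal Y|+|\mathcal Z|)+o(1).\tag{6}$$

**Step 2 (An environment that reveals little about $X_J$).** The sets $U_J$ and $V_J$ may be correlated through the other coordinates. We remove this correlation by conditioning on a random environment, a variant of the pinning method of [18].

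Fix an integer $L\ge1$, and put $\gamma=1/\nu$ and $r=\lceil\sqrt{m(\mathcal E+1)}\rceil$. Then $\mathcal E=o(r)$ and $r=o(m)$. Independently, draw:

- $J_1,\dots,J_r$ i.i.d. uniform on $[m]$, and $k$ uniform on $[r]$;
- $\sigma$ uniform on $\{\gamma,\gamma^2,\dots,\gamma^L\}$, and then a set $S$ of density $\sigma$.

Put $J=J_k$ and $F=S^c\cup\{J_1,\dots,J_r\}$. Let $\Omega$ consist of all these random choices, together with
$$X_{F\setminus J}\quad\text{and}\quad(U_{J_i},V_{J_i})_{i<k}.$$

Given $k$, $\sigma$, and $(J_i)_{i\ne k}$, the index $J$ is still uniform. The variable
$$\Xi=\big((X_{J_i})_{i\ne k},\ (U_{J_i},V_{J_i})_{i<k}\big)$$
has entropy $O(r)$. Apart from the random choices, $\Omega$ is a function of $(\Xi,X_{S^c\setminus J})$. Moreover,
$$H(Z^m|Y^m,M_1)\ge mH(Z|Y)-H(M_1|Y^m),\tag{7}$$
which implies $\mathrm{TC}(X^m|M_1)\le\mathrm{TC}(Y^m|M_1)+H(M_1|Y^m)=o(m)$. Symmetrically, $\mathrm{TC}(X^m|M_2)=o(m)$. Lemma 2(b), applied with $T$ constant and with $T=M_i$, now gives
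$$I(X_J;\Omega)=o(1),\qquad I(X_J;\Omega|M_i,J)=o(1)\quad(i=1,2).\tag{8}$$

Since $U_J$ is a function of $(M_1,J)$, (8) implies
$$H(Y_J|U_J,\Omega)\ge H(Y_J|M_1,J)-o(1)\ge\tfrac1mH(Y^m|M_1)-o(1).$$
In the same way, (7) and (8) imply
$$H(Z_J|Y_J,U_J,\Omega)\ge\tfrac1mH(Z^m|Y^m,M_1)-o(1)\ge H(Z|Y)-o(1).$$
Thus
$$I(U_J;Y_J|\Omega)\le\tfrac1mI(M_1;Y^m)+o(1),\qquad I(U_J;Z_J|Y_J,\Omega)=o(1).\tag{9}$$
The symmetric statements hold for $V_J$.

**Step 3 (The environment decouples $U_J$ and $V_J$).** Let $\mathbf U=(U_{J_i})_{i\le r}$ and $\mathbf V=(V_{J_i})_{i\le r}$. Averaging over $k$ and using the chain rule,
$$r\,I(U_J;V_J|X_J,\Omega)\le I(\mathbf U;\mathbf V|X_F)\le I(\mathbf U;Z_{F^c}|X_F)+H(M_2|Z^m).$$
Apply Lemma 1 to the conditional law of $X_{F^c}$ given $(\mathbf U,X_F)$, and average. Because $X^m$ is i.i.d., the relative entropies become mutual informations:
$$I(\mathbf U;Z_{F^c}|X_F)\le I(\mathbf U;\tilde Y_{F^c}|X_F)+2I(\mathbf U;Z_{F^c}|Y_{F^c},X_F).$$
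Here the erasure probability is $\gamma$. The last mutual information is at most $H(M_1|Y^m)$.

Let $g(s)$ be the value of $H(\mathbf U|X_F)$ when $S$ has density $s$. Revealing $X_j$ at each unerased position of $F^c$ has the effect of changing the density from $\sigma$ to $\gamma\sigma$. So, for given $\sigma$,
$$I(\mathbf U;\tilde Y_{F^c}|X_F)\le g(\sigma)-g(\gamma\sigma).$$
The average over $\sigma$ telescopes, and $0\le g\le r|\mathcal Y|\ln2$. Since $\mathcal E=o(r)$,
$$I(U_J;V_J|X_J,\Omega)\le|\mathcal Y|/L+o(1).\tag{10}$$

**Step 4 (Compactness).** For a law $q$ of $(X,U,V)$ on $E\times2^{\mathcal Y}\times2^{\mathcal Z}$, define
$$\Pi(q)=D(q_X\|P)+I(U;Z|Y)+I(V;Y|Z)+I(U;V|X)+q\big[E\cap(U\times V)\ne\{X\}\big].$$
This function is continuous and nonnegative. It vanishes exactly when $q$ is a lossless contraction with input law $P$. By compactness, for every $\eta>0$ there is $\Lambda'$, independent of $\tau$ and $L$, such that
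$$\lambda_1I(U;Y)+\lambda_2I(V;Z)\ge\kappa-\eta-\Lambda'\,\Pi(q)\quad\text{for all }q.$$
Apply this to the conditional law of $(X_J,U_J,V_J)$ given $\Omega$, and average. By (6) and (8)–(10), the left side of (4) divided by $m$ has limit inferior at least
$$\kappa-\eta-\Lambda'\big(\tau(|\mathcal Y|+|\mathcal Z|)+|\mathcal Y|/L\big).$$
Let $\tau\to0$ and $L\to\infty$, and then $\eta\to0$. This gives the contradiction. ∎

### C. Localization to a Sparse Set of Coordinates

For a triple $(X^n,M_1,M_2)$ and a set $S$ of density $s$, put
$$\Phi(s)=H(Y_S|Y_{S^c},M_1),\qquad\Psi(s)=H(Z_S|Z_{S^c},M_2).$$

**Lemma 5.** Fix $P=P_t$. Consider a sequence of triples, with $n\to\infty$, for which
$$D(X^n),\quad H(M_1|Y^n),\quad H(M_2|Z^n),\quad H(X^n|M_1,M_2)$$
are all $o(n)$. Suppose that $\Phi/n\to\phi$ and $\Psi/n\to\psi$ pointwise. Put $a=H(Y)-\phi'(0)$ and $b=H(Z)-\psi'(0)$, using right derivatives. Then
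$$\lambda_1a+\lambda_2b\ge\kappa_t(\lambda_1,\lambda_2)\quad\text{for all }\lambda_1,\lambda_2\ge0 .$$

*Proof.* Marton's transportation inequality [19] provides a coupling of $X^n$ with a sequence of law $P^n$ at expected Hamming distance at most $\sqrt{nD(X^n)/2}=o(n)$. By Fano's inequality, substituting this sequence changes each entropy above by $o(n)$. We may therefore assume $X^n\sim P^n$.

Fix $s\in(0,1/2]$ and let $T=(S,X_{S^c})$. Given $T$, the sequence $X_S$ is i.i.d. with law $P$. Also,
$$I(Y_S;Z_{S^c}|Y_{S^c},M_1)\le I(M_1;Z_{S^c}|Y^n)=o(n),$$
so $H(Y_S|M_1,T)\ge\Phi(s)-o(n)$. By Lemma 2(a), the average over $T$ of $\mathrm{TC}(Y_S|M_1)$ is at most $\Phi(2s)-2\Phi(s)+o(n)$. The same holds for $Z_S$ with $\Psi$. The other three terms of the defect have average $o(n)$.

Apply Lemma 4 for each value of $T$, average, divide by $sn$, and let $n\to\infty$. This gives
$$\lambda_1\Big(H(Y)-\frac{\phi(s)}s\Big)+\lambda_2\Big(H(Z)-\frac{\psi(s)}s\Big)\ge\kappa_t(\lambda_1,\lambda_2)-\delta-\Lambda\,\frac{\phi(2s)-2\phi(s)+\psi(2s)-2\psi(s)}s.$$
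The functions $\phi,\psi$ are convex and Lipschitz and vanish at zero, so the last fraction tends to zero with $s$. Let $s\to0$, and then $\delta\to0$. ∎

### D. Converse

**Lemma 6 (Converse).** Uniformly in $t$,
$$C_t\le c(t)-\beta H(Z)-\kappa_t(t\epsilon_1,\epsilon_2-\beta)+o(\epsilon).$$

*Proof.* It suffices to show that every sequence of parameters $(t,\epsilon_1,\epsilon_2)$ with $0<\epsilon\to0$ has a subsequence on which the bound holds. We may assume $t\to t_*$.

**The case $t_*=0$.** By Fano's inequality, an optimal rate pair satisfies $R_1+R_2\le H_Q(X)$ and $R_2\le(1-\epsilon_2)H_Q(Z)$ for some input law $Q$. Hence
$$C_t\le tH_Q(X)+(1-t)(1-\epsilon_2)H_Q(Z)\le c(t)-(1-t)\epsilon_2H_Q(Z).$$
Since $C_t\ge(1-\epsilon_2)\ln|\mathcal Z|$, the first inequality forces $H_Q(Z)\to\ln|\mathcal Z|$. Thus $C_t\le c(t)-\epsilon_2\ln|\mathcal Z|+o(\epsilon)$. This suffices, because eventually $\beta=\epsilon_2$ and $\kappa_t(t\epsilon_1,0)=o(\epsilon)$.

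**The case $t_*>0$.** For each parameter triple, choose a code with a deterministic encoder and independent uniform messages. With $R_i=H(M_i)/n$, take the code long enough that $n\to\infty$ along the sequence and
$$tR_1+R_2\ge C_t-\epsilon^2,\qquad H(M_1|\tilde Y^n)\le\epsilon^2n,\qquad H(M_2|\tilde Z^n)\le\epsilon^2n .$$
Then
$$n(R_1+R_2)\le H(X^n)+2\epsilon^2n,\qquad nR_2\le H(Z^n)-\Psi(1)+\epsilon^2n.$$
Take relative entropies with respect to $P_t^n$. Identity (1) gives
$$n\,[c(t)-C_t]\ge tD(X^n)+(1-t)D(Z^n)+(1-t)\Psi(1)-O(\epsilon^2n).\tag{11}$$
By Lemma 3, the left side is $O(\epsilon n)$. Hence $D(X^n)=O(\epsilon n)$.

Define the redundancies
$$\rho_1=D(Y^n)-D(\tilde Y^n),\qquad\rho_2=D(Z^n)-D(\tilde Z^n).$$
Clearly $D(Z^n)\ge\rho_2$. Lemma 1 with $\gamma=\epsilon_1$ shows that the redundancies add:
$$D(X^n)=D(Y^n)+D(Z^n|Y^n)\ge\rho_1+D(Z^n)-\nu\epsilon D(X^n)\ge\rho_1+\rho_2-O(\epsilon^2n).$$
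Substituting in (11),
$$n\,[c(t)-C_t]\ge t\rho_1+\rho_2+\beta\Psi(1)-O(\epsilon^2n).\tag{12}$$

By Lemma 2(a) and the Arzelà–Ascoli theorem, we may pass to a subsequence with $\Phi/n\to\phi$ and $\Psi/n\to\psi$. The relative entropy of $X^n$ from $P_{t_*}^n$ is also $o(n)$, so Lemma 5 applies with $P=P_{t_*}$. Let $a,b$ be as defined there.

The chain rule gives
$$\rho_1=\epsilon_1\sum_j\mathbb E[-\ln P_t(Y_j)]-H(Y^n|\tilde Y^n).$$
The average one-letter law of $X^n$ tends to $P_{t_*}$, so the sum equals $nH(Y)+o(n)$. For any fixed $s\in(0,1]$, convexity gives, eventually,
$$H(Y^n|\tilde Y^n)\le\Phi(\epsilon_1)+\epsilon^2n\le\epsilon_1\Phi(s)/s+\epsilon^2n .$$
Since $s$ is arbitrary, $\rho_1\ge\epsilon_1na-o(\epsilon n)$. Likewise, $\rho_2\ge\epsilon_2nb-o(\epsilon n)$. Finally, $\psi(1)\ge\psi'(0)=H(Z)-b$. Thus (12) becomes
$$c(t)-C_t\ge\beta H(Z)+t\epsilon_1a+(\epsilon_2-\beta)b-o(\epsilon).$$
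Lemma 5 bounds the two middle terms below by $\kappa_{t_*}(t\epsilon_1,\epsilon_2-\beta)$. All coefficients are at most $\epsilon$, so evaluating $H(Z)$ and $\kappa$ at $t$ instead of $t_*$ changes the bound by $o(\epsilon)$. ∎

*Proof of Theorem 1.* Combine Lemmas 3 and 6. ∎

## V. Arbitrary Erasure Probabilities

A puncturing argument transfers any first-order gap to every erasure probability.

**Lemma 7.** For $0\le\epsilon'<\epsilon<1$,
$$\mathcal C(\epsilon,\epsilon)\subseteq\frac{1-\epsilon}{1-\epsilon'}\,\mathcal C(\epsilon',\epsilon').$$

*Proof.* Write $1-\epsilon=(1-\eta)(1-\epsilon')$. Only the marginal channels matter, so we may first erase a common set of density $\eta$ and then apply erasures of probability $\epsilon'$. Take codes with vanishing error. By Markov's inequality and the law of large numbers, some fixed common sets of size $(\eta+o(1))n$ also give vanishing conditional error. Deleting these positions yields codes of length $(1-\eta+o(1))n$ for erasure probability $\epsilon'$. ∎

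*Proof of Theorem 2.* The inclusion is Lemma 7 with $\epsilon'=0$. The lemma also shows that, if $C_t(\epsilon,\epsilon)=(1-\epsilon)c(t)$ for one $\epsilon\in(0,1)$, then equality holds for all smaller erasure probabilities.

**(a)** Condition 1 therefore implies condition 3, by Corollary 2. Condition 3 implies condition 2 by (2) and Lemma 3, and condition 2 implies condition 1.

Assume condition 3. By independence, every possible value of $U$ is joined to every possible value of $V$ by exactly one edge. For each edge $(y,z)$,
$$\frac1{|E|}=\Pr[X=(y,z)]=\Pr[y\in U]\,\Pr[z\in V].$$
By connectivity, $\Pr[y\in U]$ does not depend on $y$. This is a system of linear conditions with integer coefficients on the law of $U$, so some rational law on the same family of sets also satisfies it. Clearing denominators gives a list of $N_1$ sets covering each $y$ exactly $A_1\ge1$ times. Similarly, we obtain $N_2$ sets covering each $z$ exactly $A_2\ge1$ times.

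In $G\times K_{A_1,A_2}$, assign the $A_1$ copies of $y$ bijectively to the listed sets containing $y$, and do the same for each $z$. Any two opposite classes are then joined by exactly one edge. This is condition 4.

Conversely, assume condition 4. Counting edges shows that any two opposite classes are joined by exactly one edge. Choose a uniform edge of $G\times K_{A_1,A_2}$. The classes of its endpoints are independent. Let $U$ and $V$ be their projections to $\mathcal Y$ and $\mathcal Z$. The two copy indices are independent of each other and of $X$, so $U-Y-Z-V$ is a Markov chain. Every edge of $G$ in $U\times V$ lifts to an edge between the two classes, and hence equals $X$. This is condition 3.

**(b)** Suppose that equality holds for some $t,\epsilon\in(0,1)$. Since $c(t)=H(Z)+tH(Y|Z)$, Corollary 1 gives $H_\Gamma(Y)=H(Y|Z)$. Let $U$ attain the graph entropy, with $V=\{Z\}$. By (2), $I(U;Y)=H(Y|Z)+I(U;Z)$, so $U$ is independent of $Z$. For each edge $(y,z)$,
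$$1/d_z=\Pr[Y=y|Z=z]=\Pr[y\in U|Z=z]=\Pr[y\in U].$$
All neighbors of $y$ thus have the same degree. By connectivity, $d_z$ is constant, contrary to the hypothesis. ∎

## VI. Examples

In this section $\epsilon_1=\epsilon_2=\epsilon$.

**Example 1 (Blackwell channel).** Suppose that any two vertices on the same side have a common neighbor. Then $U$ determines $Y$ and $V$ determines $Z$ in every lossless contraction, so $\kappa_t(\lambda_1,\lambda_2)=\lambda_1H(Y)+\lambda_2H(Z)$. The Blackwell channel is a path with three edges and has this property. Hence
$$C_1(\epsilon,\epsilon)=\ln3-2h(1/3)\,\epsilon+o(\epsilon).$$
The coefficient is about $1.273$, whereas the UV bound gives $\ln3\approx1.099$.

**Example 2 (Equal degrees, different losses).** Let $\mathcal Y=\mathcal Z=\mathbb Z_6$. Define $G_1$ by the edges with $z-y\in\{0,1,2\}$, and $G_2$ by the edges with $z-y\in\{0,1,3\}$. Both graphs are connected and 3-regular. Both noiseless regions are the pentagon with dominant corners $(\ln3,\ln6)$ and $(\ln6,\ln3)$.

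For $G_1$, the contraction $U=\{Y,Y+3\}$, $V=\{Z\}$ is lossless, and $U,V$ are independent. Together with its mirror image, it achieves both corners multiplied by $1-\epsilon$. So $\mathcal C(\epsilon,\epsilon)=(1-\epsilon)\,\mathcal C(0,0)$ for every $\epsilon$.

For $G_2$, every nonzero residue is a difference of two elements of $\{0,1,3\}$, so the first observation of Example 1 applies. Its sum capacity is $\ln18-\epsilon\ln36+o(\epsilon)$, and it is strictly below $(1-\epsilon)\ln18$ for every $\epsilon\in(0,1)$.

**Example 3 (The two sides cannot be contracted separately).** Let $G$ be the 10-cycle, with $\mathcal Y=\mathcal Z=\mathbb Z_5$ and edges $z-y\in\{0,1\}$. We may take $U$ and $V$ to be their posterior supports. These are singletons or pairs of the form $\{i,i+2\}$.

The pairs $\{i,i+2\}\subset\mathcal Y$ and $\{k,k+2\}\subset\mathcal Z$ can both be used only if a single edge joins them, which happens exactly when $i\in\{k+1,k+3\}$. So if both sides use pairs, one side uses a single pair and the other uses pairs covering at most three vertices. In that case
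$$H(Y|U)+H(Z|V)\le\big(\tfrac25+\tfrac35\big)\ln2=\ln2.$$
The same bound holds if only one side uses pairs. It is attained when $U$ is a uniformly chosen pair $\{i,i+2\}$ containing $Y$, and $V=\{Z\}$. Therefore
$$C_1(\epsilon,\epsilon)=\ln10-\epsilon\ln\tfrac{25}2+o(\epsilon).$$
The coefficient exceeds both the UV value $\ln10$ and the sum $\ln(25/4)$ of the two separate Körner entropies.

**Remark 2.** For the graphs of Example 1, we expect that the coefficient can also be extracted from the product-channel results of [11], by revealing in each use which receiver is exposed to an erasure. At first order, that device leads to separate constraints on the two contractions. Example 3 shows that separate constraints are insufficient in general. Their joint constraint is supplied by Lemma 4.

## VII. Conclusion

For a connected det-BC, the degree sequences give the noiseless private-message region, and the lossless contractions give its first-order response to erasures. At this order, long blocks offer no advantage over Marton coding on a one-letter randomized contraction. For every common erasure probability in $(0,1)$, the same contractions decide exactly when the sum capacity loses only the erased fraction.

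Three questions are not settled here. The first is the case of disconnected graphs, where the receivers can share redundancy through the component index and Lemma 1 fails. The second is the order of the remainder in (3). The third is the corresponding expansion for rare errors whose positions the receivers do not know.

## References

[1] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[2] K. Marton, "The capacity region of deterministic broadcast channels," *Proc. IEEE Int. Symp. Inf. Theory*, 1977.

[3] M. S. Pinsker, "Capacity of noiseless broadcast channels," *Probl. Inf. Transm.*, vol. 14, 1978.

[4] Y. Qiu, W. Chen, and H. V. Poor, "The deterministic broadcast channel revisited: A bipartite graph approach," arXiv:2609.23322, 2026.

[5] S. I. Gelfand and M. S. Pinsker, "Capacity of a broadcast channel with one deterministic component," *Probl. Inf. Transm.*, vol. 16, 1980.

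[6] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[7] M. Huang, Y. Liu, and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

[8] F. Salek and G. Smith, "A single-letter characterization of the broadcast channel capacity region," arXiv:2612.20853, 2026.

[9] C. Nair and A. El Gamal, "An outer bound to the capacity region of the broadcast channel," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[10] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[11] Y. Geng, A. Gohari, C. Nair, and Y. Yu, "The capacity region of classes of product broadcast channels," arXiv:1105.5438, 2011.

[12] A. Gohari, Y. Liu, and C. Nair, "The capacity region for classes of sum-broadcast channels," arXiv:2606.12839, 2026.

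[13] J. Körner, "Coding of an information source having ambiguous alphabet and the entropy of graphs," *Trans. 6th Prague Conf. Inf. Theory*, 1973.

[14] A. Samorodnitsky, "On the entropy of a noisy function," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[15] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*, Springer, 2017.

[16] K. Makarychev and Y. Makarychev, "Conditionally independent random variables," arXiv:cs/0510029, 2005.

[17] C. Méasson, A. Montanari, and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[18] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[19] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.
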